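# Newton's Method for Uniformly Elliptic Bellman Equations Need Not Converge Linearly

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semismooth Newton method, or policy iteration, for uniformly elliptic discounted Bellman equations in $R^N$ with control in the second order coefficients. No norm gap is available for these equations. We show that for bounded continuous data every Newton sequence of bounded strong solutions converges uniformly, with error $O(k^{-\kappa})$ after $k$ steps for some $\kappa>0$. Our main result is that for $N\ge3$ this is optimal up to a logarithm in the exponent. We construct an equation with bounded, uniformly continuous data whose Newton iterates are uniquely defined classical solutions and have error at least $k^{-C\log k}$. Such slow convergence occurs from starting points arbitrarily close to the solution. The proof builds a delay mechanism out of iterated laminates.

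**Key words.** semismooth Newton method, policy iteration, Bellman equation, norm gap, rate of convergence, laminates

**AMS subject classifications.** 65J15, 49M15, 49L20, 35J60

## 1. Introduction.

Let $\mathcal A$ be a compact set of symmetric positive definite $N\times N$ matrices, and let $g$ be a bounded continuous function on $R^N\times\mathcal A$. We are concerned with the operator equation

$$F(u):=u-\max_{a\in\mathcal A}\{a:D^2u+g(x,a)\}=0\quad\text{in }R^N, \tag{1.1}$$

where $a:M=\operatorname{tr}(aM)$. This is the Bellman equation of a nondegenerate controlled diffusion. When $\mathcal A$ has two elements, $F$ is the minimum of two affine elliptic operators.

Chen, Nashed, and Qi [4] studied the iteration

$$u_{k+1}=u_k-f^o(u_k)^{-1}F(u_k) \tag{1.2}$$

for nondifferentiable equations in Banach spaces. They proved local superlinear convergence when $f^o$ is a slanting function with uniformly bounded inverses, and they showed that every Lipschitz operator has a slanting function at its zero. That function, however, is constructed from the zero itself. What can be said about the operator $f^o$ that one actually uses?

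For (1.1) this operator is $f^o(u_k)=I-a_{k+1}:D^2$, and (1.2) reads

$$a_{k+1}(x)\in\operatorname*{arg\,max}_{a\in\mathcal A}\{a:D^2u_k(x)+g(x,a)\},\qquad u_{k+1}-a_{k+1}:D^2u_{k+1}=g(x,a_{k+1}). \tag{1.3}$$

This is Howard's policy iteration [8]. Puterman and Brumelle [16] identified it with Newton's method and obtained superlinear rates under a continuity hypothesis on $f^o$. In finite dimensions it converges superlinearly [2].

In function spaces, pointwise maxima are semismooth from $L^r$ to $L^{r'}$ for $r>r'$ [7, 20]. Contrary to a statement in [4, section 4], the natural slanting function fails without this norm gap [7]. There is a gap when the control acts only on lower order terms, and then linear and superlinear rates are known [9, 10]. For (1.1) there is none. Smears and Süli [18] proved semismoothness from $W^{2,r}$ to $L^{r'}$, $r>r'$, and superlinear convergence for each fixed discretization. Convergence without a rate is studied in [10, 15], and entropy regularized problems with small control of the diffusion in [19]. See [1, 14] for recent work on related problems that lack a gap.

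We determine the worst-case rate of (1.3) for $N\ge3$, up to a logarithm in the exponent. Let $u^*$ be the bounded solution of (1.1).

(i) Whenever the iterates exist as bounded strong solutions, $\|u^*-u_k\|_\infty\le C\|g\|_\infty k^{-\kappa}$. Here $C$ and $\kappa>0$ depend only on $N$ and the ellipticity constants (Theorem 4.1).

(ii) For every $N\ge3$ there is an equation (1.1) whose iterates from $u_0=0$ are unique and classical and satisfy $\|u^*-u_k\|_\infty\ge k^{-C\log k}$ for all $k\ge2$. For large $k$ the same bound holds from suitable starting points arbitrarily close to $u^*$ (Theorem 4.4).

In (ii), $g$ is uniformly continuous and is smooth in $x$, but we have no uniform bound on its derivatives. The maximizer in (1.3) is unique, so the slow convergence is not due to a poor choice of generalized derivative. We know of no earlier rate in the generality of (i), and of no earlier uniformly elliptic example in which linear convergence fails.

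Slow instances of policy iteration on general graphs are well known [5]. They rely on transitions that an elliptic operator cannot imitate, since a change of control at one point is felt everywhere at once. We overcome this with iterated laminates, a standard tool in convex integration [12]. One of our laminates amplifies small changes of the coefficients. Such sensitivity in three dimensions also underlies the nonuniqueness examples of Nadirashvili [13] and Safonov [17], although we do not use their results.

Section 2 introduces a finite model of (1.3) and the notion of a gate. In section 3 we construct gates of depth $O(L^2)$ that take more than $2^L$ steps to respond. Section 4 applies them to (1.1).

We identify diagonal $3\times3$ matrices with vectors, so that $I=(1,1,1)$. The diagonal and off-diagonal parts of $M$ are $\bar M$ and $\tilde M$, and $|M|$ is the Frobenius norm. We put

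$$p=(1,1,\tfrac1{20}),\qquad \tau=\operatorname{tr}p,\qquad m=(1,-1,0),\qquad n=e_1\otimes e_2+e_2\otimes e_1 .$$

Let $Q$ be the reflection with $Qe_1=(e_1+e_2)/\sqrt2$, $Qe_2=(e_1-e_2)/\sqrt2$, and $Qe_3=e_3$. Conjugation by $Q$ fixes $p$ and exchanges $m$ and $n$.

## 2. Laminates and gates.

In sections 2 and 3, coefficients and Hessians are symmetric $3\times3$ matrices.

**Definition 2.1.** A *law* is a pair $(a,b)$, where $a$ is positive definite, $\operatorname{tr}a=\tau$, and $b\in R$. Any positive multiple of the pair *represents* the law. A matrix $M$ *satisfies* the law if $a:M+b=0$.

A *laminate* is a finite rooted binary tree with a law at each leaf, and with a unit vector $\nu$ and a fraction $\theta\in(0,1)$ at each inner vertex. If the children of an inner vertex have laws $(a',b')$ and $(a'',b'')$, its own law is represented by

$$\theta\,\frac{(a',b')}{\nu\cdot a'\nu}+(1-\theta)\,\frac{(a'',b'')}{\nu\cdot a''\nu}. \tag{2.1}$$

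A *field* assigns a matrix to every vertex, so that the matrices $M$, $M'$, $M''$ at an inner vertex and its children satisfy

$$M'=M+(1-\theta)\xi\,\nu\otimes\nu,\qquad M''=M-\theta\xi\,\nu\otimes\nu \tag{2.2}$$

for some $\xi\in R$.

*Remarks.*

(1) The root law $(a,b)$ is a convex combination $\sum_ew_e(a_e,b_e)$ of the leaf laws. The weights $w_e$ do not depend on the $b_e$. By (2.1) and (2.2), every field with root value $M$ satisfies

$$a:M+b=\sum_ew_e\,(a_e:M_e+b_e). \tag{2.3}$$

(2) A matrix that satisfies the root law is called an *input*. It extends uniquely to a field that satisfies the law at every vertex, the *equilibrium field*. This field supplies an input to every subtree.

(3) Let $\nu=e_j$. Represent the laws of the children by $(X,b')$ and $(h,b'')$, with $h_{jj}=(1-\theta)/\theta$. Then the parent law is represented by, and the equilibrium field satisfies,

$$(X+X_{jj}h,\ b'+X_{jj}b''),\qquad M'=M+(h:M+b'')\,e_j\otimes e_j. \tag{2.4}$$

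For a positive diagonal $h$, to *attach $h$ in direction $j$* means to form this vertex with a leaf represented by $(h,0)$ as the second child. To *join* two laminates means to form a vertex with $\nu=e_3$ and $\theta=\frac12$.

(4) At a vertex with a coordinate direction, the weights depend only on the diagonals of the coefficients, and the off-diagonal part of a field does not change.

We use three small absolute constants $c_1$, $\epsilon$, and $s$, with $s$ much smaller than $\epsilon$. They are fixed in section 3. Put $q=p+sm/2$.

**Definition 2.2.** A *switch* with threshold $\gamma>0$ is a leaf that is either *off*, with law $(p,0)$, or *on*, with law $(q,-\gamma)$. A *circuit* is a laminate whose leaves are switches or have fixed laws $(a,0)$. Any subtree may be conjugated by an orthogonal matrix, which then also acts on its matrices $p$ and $q$.

A *state* specifies which switches are on. In a given state, an input *leads to* the state $\pi$ if its equilibrium field satisfies

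$$(q-p):M_e\ge2\gamma_e\ \text{ when $e$ is on in }\pi,\qquad (q-p):M_e\le\gamma_e/2\ \text{ when $e$ is off in }\pi. \tag{2.5}$$

To *scale* a circuit by $r>0$ is to multiply its thresholds by $r$. This multiplies all $b$'s and equilibrium fields by $r$.

Condition (2.5) is one step of policy iteration, with a margin.

**Definition 2.3.** Let $\beta,\delta,\eta>0$. An input $M$ is *weak* if $|\bar M|\le\beta$ and $|\tilde M|\le1/\eta$. It is *strong*, of size $x=m:M/2$, if

$$x\ge\delta,\qquad|\bar M-xm|\le\epsilon x,\qquad|\tilde M|\le\max(1,x)/\eta .$$

A *$(T,\delta,\beta,\eta)$-gate* is a circuit together with states $\pi_0,\dots,\pi_T$, with root laws $(a_k,b_k)$, such that all switches are off in $\pi_0$ and the following hold.

(a) $|\tilde a_k|\le\eta$ for all $k$, and $|a_k-p|+|b_k|\le\eta$ for $k<T$. Moreover,

$$|a_T-p|\le s,\qquad a_T:m\ge c_1s,\qquad|b_T|\le\delta .$$

(b) In state $\pi_0$, every weak input leads to $\pi_0$.

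(c) In state $\pi_k$, $k<T$, every strong input of size at most $1$ leads to $\pi_{k+1}$. In state $\pi_T$, every strong input leads to $\pi_T$.

Thus a gate under a strong input looks almost unchanged for $T-1$ steps, and then its law jumps by a fixed amount. For a single switch, $(q-p):M=sx$. Hence a switch with threshold $s\delta/2$ is a $(1,\delta,\delta/4,\eta)$-gate for every $\eta$.

## 3. Gates with long delay.

We show how to double the delay of a gate. Let $G$ be a $(T,\delta,\beta,\eta)$-gate with

$$\beta\le\delta\le\tfrac12,\qquad\eta\le\beta^{C_0}, \tag{3.1}$$

and put $T'=2T+1$.

In this section, constants in $O(\cdot)$ do not depend on $\epsilon$ or $s$. The constants $C$, $c$, $A$, $C_i$, and those in $\asymp$ may depend on $\epsilon$ and $s$, but not on $G$ or its parameters. The exponent $C_0$ is chosen last and is large.

For a constant $C_1$, call a pair $(k,t)$ *regular*, with *successor* $k^+$, in the following cases:

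- $k=0$ and $|t|\le\beta/C_1$, with $k^+=0$;
- $k<T'$ and $C_1\delta\le t\le1$, with $k^+=k+1$;
- $k=T'$ and $t\ge C_1\delta$, with $k^+=T'$.

The first lemma surrounds one copy of $G$ by further copies, which are insensitive to the input but respond to the jump of the first copy.

**Lemma 3.1.** *There are constants $C_1,C_2\ge2$, an integer $w\le C\log(1/\eta)$, a number $\sigma_0\in[c2^{-w},C]$, and a circuit with states $\pi'_0$ (all off), $\pi'_1,\dots,\pi'_{T'}$, with the following properties.*

(a) *The root law satisfies $|a:n|+|b|\le C\eta^2\sigma_0$ in the states $\pi'_k$, $k<T'$. In the last state, $a:n=2\sigma_0$ and $|b|\le C\delta\sigma_0$.*

(b) *Let $(k,t)$ be regular. In state $\pi'_k$, every input $tn+\alpha I+E$ with $\alpha\in R$ and $|E|\le\eta C_2^{-w}\max(1,t)$ leads to $\pi'_{k^+}$.*

*Proof. Step 1: the circuit.* The *core* is $G$, conjugated by $Q$ and scaled by $2$. We add layers $i=1,\dots,w$, each containing an element $G_i$. For $i\le v$, $G_i$ is $G$ scaled by $A2^{-i}$. For $v<i\le w$, $G_i$ is a switch with threshold $A2^{-i}$; we call these the *outer switches*. The numbers $A$, $v$, $w$ are chosen below.

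To add layer $i$, first join $G_i$ to a fixed leaf with coefficient proportional to $(3,1,1)$. Next laminate the circuit built so far with the result, using $\nu=e_1$ and $\theta=\frac34$. Then attach $(2,2,1)/6$ in direction 2, and finally attach $I/3$ in direction 3.

The state $\pi'_k$ is given by the following table.

| phase | $k$ | core | $G_1,\dots,G_v$ | outer switches |
|---|---|---|---|---|
| I | $0\le k<T$ | $\pi_k$ | $\pi_0$ | off |
| II | $T\le k<2T$ | $\pi_T$ | $\pi_{k-T}$ | off |
| III | $2T$ | $\pi_T$ | $\pi_T$ | off |
| IV | $2T+1$ | $\pi_T$ | $\pi_T$ | on |

*Step 2: the recursions.* Assume for now that $E=0$. The off-diagonal part of the inputs of the core and of all $G_i$ is then $tn$.

If $(a,b)$ is the law of the core, put $X_0=\bar a$ and $H_0=b+t\,a:n$. If $(a,b)$ is the law of $G_i$, put

$$\varphi_i=\frac{b+t\,a:n}{3(a_{11}+3a_{33})}.$$

Let $D_i$ be the diagonal of the equilibrium field at the top of layer $i$, and $D_0$ that at the root of the core. Three applications of (2.4) give

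$$X_i=B_iX_{i-1},\qquad H_i=H_{i-1}+(X_{i-1})_1\varphi_i,\qquad D_{i-1}=B_i^{\mathsf T}D_i+\varphi_ie_1, \tag{3.2}$$

$$X_i\cdot D_i+H_i=0,\qquad D_w=\alpha I. \tag{3.3}$$

The matrix $B_i$ depends smoothly on the diagonal of the coefficient $a$ of $G_i$. It equals $B+O(s)$, where $B$ is its value for $a=p$, and $B$ has positive entries. The two attachments send $I$ to $(1,1,2)$ and then to $(1,2,2)$, and so

$$B_i^{\mathsf T}I=2I-\frac{2\,a:m}{3(a_{11}+3a_{33})}\,e_1. \tag{3.4}$$

If $G_i$ has law $(p,0)$ and $D_i=I$, then the join receives the diagonal $(-2,2,2)$ and $G_i$ receives $-2m$.

Put $S_i=\operatorname{tr}X_i$ and $y_i=H_i/S_i$. The entries of $X_i$ are comparable to $S_i$. By (3.4), the ratio $S_i/S_{i-1}$ equals $2$ for a switch that is off, and equals $2+O(\eta)$ for a gate that is not in its last state. For a switch that is on, or a gate in its last state, it lies in $[1,2\vartheta]$, where $\vartheta<1$ is a constant.

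Let $v$ be the least integer with $\vartheta^v\le\delta$, and let $w>v$ be the least integer with $2^v\vartheta^w\le\eta^2$. By (3.1), $w\le C\log(1/\eta)$, and any quantity $C^v\eta$ below is as small compared with $\beta$ as we wish.

*Step 3: phase I.* Here $|t|\le1$ and $S_i\asymp2^i$. Also $|H_0|+|\varphi_i|\le C\eta$, and $\varphi_i=0$ for $i>v$. Hence $|H_i|\le C2^v\eta$.

For $i\ge v$, (3.2)–(3.4) give $D_i=-y_iI$, with $|y_i|\le C2^{v-i}\eta$. So the outer switches stay off. Continuing (3.2) inward gives $|D_i|\le C^v\eta$ for $i\le v$. After undoing the scaling, the inputs of $G_1,\dots,G_v$ are therefore weak.

In its own coordinates and scale, the core receives $tm/2$ up to an error $C^v\eta$. For large $C_1$, this input is weak if $|t|\le\beta/C_1$, and is strong of size at most $1$ if $C_1\delta\le t\le1$. This proves (b) in phase I.

*Step 4: the field in phases II–IV.* Now $t\ge C_1\delta$, and the core is in its last state. For large $C_1$,

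$$ct\le H_0=O(st).$$

We estimate $\sum_iS_i|\varphi_i|$. Gates not in their last state, and the terms $t\,a:n$, contribute at most $C2^v\eta\max(1,t)$. The $b$'s of gates in their last state contribute at most $C\sum_i\vartheta^i\delta$. The outer switches contribute only in phase IV, and then at most $C\sum_{i>v}\vartheta^i\le C\delta$. Thus

$$\sum_iS_i|\varphi_i|\le C\delta+C2^v\eta\max(1,t). \tag{3.5}$$

Taking $C_1$ large in terms of $A$, we obtain $H_0/2\le H_i\le2H_0$ and $|\varphi_i|\le sy_i$.

We claim that

$$D_i=-y_i\,(I+O(s)),\qquad0\le i\le w. \tag{3.6}$$

Let $z$ be the positive eigenvector of $B$ with $z\cdot I=1$. By the Perron–Frobenius theorem, $B^{\mathsf T}/2$ fixes $I$ and contracts $z^\perp$ by a factor $\rho<1$ in a suitable norm. Write $D_i=-\alpha_i(I+r_i)$ with $r_i\in z^\perp$, starting from $r_w=0$.

As long as $r_i$ is small, (3.3) gives $\alpha_i=y_i(1+O(\|r_i\|))$. Then (3.2) gives $\|r_{i-1}\|\le\rho\|r_i\|+O(s)$. For small $s$, downward induction proves (3.6).

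It follows that the diagonal of the input of $G_i$ is $2y_i(m+O(s))$, where $y_i\asymp t/S_i$ with constants independent of $A$. The core receives $t(m+O(s))/2$ in its own coordinates and scale. Since $s$ is much smaller than $\epsilon$, the input of the core is strong, and the core stays in $\pi_T$.

*Step 5: the transitions in phases II–IV.* In phase II, $y_i\asymp t2^{-i}$ and $t\le1$. Choose $A$ so large that the outer switches stay off and the rescaled inputs of $G_1,\dots,G_v$ have size at most $\frac12$. These sizes are at least $ct\ge2\delta$ when $C_1$ is large. The rescaled off-diagonal parts are at most $C2^vt$. So these inputs are strong, and the gates advance one step.

In phases III and IV we still have $y_i\ge ct2^{-i}$, so $G_1,\dots,G_v$ stay in $\pi_T$. For $i>v$ we now have $S_i\le C2^i\vartheta^v$, and hence $y_i\ge cC_12^{-i}$. For large $C_1$, the outer switches turn on or stay on. This proves (b) for $E=0$.

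A nonzero $E$, together with the change of $\alpha$ that it forces, changes the inputs of the core and of the $G_i$ by at most $C^w|E|$. For large $C_2$ this is at most $\eta2^{-w}\max(1,t)$. The inequalities above hold with room for such a change.

*Step 6: the root law.* Write $H_w=H'+tH''$, where $H'$ and $H''$ depend only on the state. The root law has $b=\tau H'/S_w$ and $a:n=\tau H''/S_w$. The estimates of Steps 3 and 4 show that $|H'|+|H''|\le C$ in all phases, and that $|H'|\le C\delta$ and $H''\ge c$ in phase IV.

In phase IV, $\tau\le S_w\le\tau(2\vartheta)^w$, and we define $2\sigma_0=\tau H''/S_w$. In the other phases, $S_w\ge\tau2^{w-v}$. Since $2^v\vartheta^w\le\eta^2$, (a) follows. $\square$

The next lemma filters out all but one direction, both in the input and in the law.

**Lemma 3.2.** *There are a number $\sigma\in[\eta^C,C]$ and a circuit $U$, with the same states, with the following properties. Moreover, $\sigma$ is below any prescribed constant if $C_0$ is large.*

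(a) *The root law satisfies $|a-p|+|b|\le C\eta^2\sigma$ for $k<T'$. In the last state, $|a-p-\sigma m|\le C\eta^2\sigma$ and $|b|\le C\delta\sigma$.*

(b) *Let $M$ be an input in state $\pi'_k$, and let $t=m:M/2$. If $(k,t)$ is regular and $|M|\le\eta^{-2}\max(1,t)$, then $M$ leads to $\pi'_{k^+}$.*

*Proof.* The map $ZX=2(\operatorname{tr}X)p+(m\cdot X)m$ on $R^3$ has a matrix with positive entries. The map

$$(h_1,h_2,h_3)\mapsto(\mathrm{Id}+h_3e_3^{\mathsf T})(\mathrm{Id}+h_2e_2^{\mathsf T})(\mathrm{Id}+h_1e_1^{\mathsf T})$$

has invertible derivative at $0$. Hence, for a fixed small $r>0$, $\mathrm{Id}+rZ$ is such a product with $h_j=rZe_j+O(r^2)>0$. By (2.4), it is realized by three attachments. It multiplies $p$ by $\mu_1=1+2r\tau$ and $m$ by $\mu_2=1+2r<\mu_1$.

Let $J$ be the least integer with $\mu_2^{-J}\le\eta^3C_2^{-w}$. Conjugate the circuit of Lemma 3.1 by $Q$, and let $(a',b')$ be its law. Scale it by $\mu_2^J$, and perform the three attachments $J$ times. By (2.4), the resulting circuit $U$ has the law

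$$a=p+\mu_1^{-J}\big[a'-p+\tfrac12(\mu_2^J-1)(a':m)\,m\big],\qquad b=(\mu_2/\mu_1)^Jb'.$$

Put $\sigma=(\mu_2/\mu_1)^J\sigma_0$. Since $J\asymp\log(1/\eta)$, the assertions about $\sigma$ hold. Since $\mu_1^{-J}\le C\eta^2\sigma$, (a) follows.

Again by (2.4), the inner circuit receives, in its own scale,

$$tm+\alpha I+\mu_2^{-J}(M-tm)$$

for some $\alpha$. After conjugation by $Q$, Lemma 3.1(b) applies. $\square$

The jump of $U$ is very small. It remains to amplify it.

**Lemma 3.3.** *There is a constant $C_*$ such that, under (3.1) and if $C_*\delta\le1$, there exists a $(2T+1,\,C_*\delta,\,\beta/C_*,\,\eta)$-gate. Its depth exceeds that of $G$ by at most $C\log(1/\eta)$. Its thresholds are at most $\eta^{-C}\max(1,\gamma)$, where $\gamma$ is the largest threshold of $G$.*

*Proof. Step 1: the amplifier.* Given a circuit $Y$, form $Y^+$ as follows.

1. In one copy of $Y$ exchange axes 2 and 3, and attach $(3,1,1)$ in direction 2.
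2. In another copy exchange axes 1 and 3, and attach $(1,3,1)$ in direction 1.
3. Join the two.
4. Attach $(\frac15,59,\frac65)$ in direction 2, and then $(59,10,\frac35)$ in direction 1.

Suppose that $Y$ has law $(p,0)$. The two branches are represented by $(23,2,21)/20$ and $(2,23,21)/20$. Their third entries agree, so the join is represented by their sum $(\frac54,\frac54,\frac{21}{10})$. The last attachments give $(\frac32,75,\frac{18}5)$ and then $90p$. Thus $Y^+$ has law $(p,0)$, and each copy has weight $\frac1{90}$.

Let $P'D$ and $P''D$ be the inputs of the two copies, in their own coordinates, for a diagonal input $D\in p^\perp$. The vectors $m$ and $m_1=(1,1,-40)$ span $p^\perp$. By (2.4), they reach the join as $(50,-50,0)$ and $(46,21.2,-40)$, and

$$P'm=P''m=50m,\qquad P'm_1=49.2\,m-3.2\,m_1,\qquad P''m_1=-24.4\,m-3.2\,m_1 .$$

Extend $P'$ and $P''$ to $R^3$ by $P'I=P''I=0$. In the norm $\|xm+ym_1+zI\|=|x|+2|y|+|z|$, both have norm $50$. Put

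$$\lambda=2\cdot50/90>1.$$

*Step 2: the laws.* Now let $Y$ have a law $(a,b)$ with $a$ near $p$. The copies have weights $w',w''=\frac1{90}+O(|a-p|)$. Apply (2.3) to the fields of Step 1, which satisfy the laws of the fixed leaves. For the law $(a^+,b^+)$ of $Y^+$ we get

$$a^+:D=w'\,a:P'D+w''\,a:P''D\quad(D\in p^\perp),\qquad b^+=(w'+w'')b. \tag{3.7}$$

Also $|\tilde a^+|\le|\tilde a|$. Put $\Delta(a)=\max\{a:D\mid D\in p^\perp,\ \|D\|\le1\}$, which is comparable to $|\bar a-p|$. Up to factors $1+O(|\bar a-p|)$, (3.7) gives

$$\Delta(a^+)\le\lambda\Delta(a),\qquad a^+:m=\lambda\,a:m,\qquad b^+=\tfrac{\lambda}{50}\,b. \tag{3.8}$$

Let $K$ be the largest integer with $\lambda^K\sigma\le c_0s$, where $c_0$ is a small absolute constant. Then $0\le K\le C\log(1/\eta)$. Let $Y_0$ be $U$ scaled by $2\cdot50^K$, and let $Y_{j+1}=Y_j^+$. The new gate is $Y_K$. In its $k$th state all copies of $U$ are in state $\pi'_k$.

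Let $(a^j,b^j)$ be the law of $Y_j$. By induction $|a^j-p|=O(\lambda^j\sigma)$, because the product of the factors omitted in (3.8) is $1+O(c_0s)$.

In the last state, Lemma 3.2(a) and (3.8) therefore give $|a^K-p|\le s$ and $a^K:m\ge c_1s$, for suitable absolute constants $c_0$ and $c_1\le1$. They also give $|b^K|\le C\delta$. In the other states they give $|a^K-p|+|b^K|\le C\eta^2\le\eta$. In all states $|\tilde a^K|\le C\eta^2\sigma\le\eta$. This proves Definition 2.3(a).

*Step 3: the inputs.* Let $M$ be an input of $Y_K$, and let $x=m:M/2$. Follow a path to any copy of $Y_0$, and write the diagonal of the input of $Y_j$ on this path as $50^{K-j}D_j$. The off-diagonal entries are only permuted along the path, and they enter the laws through terms of size at most $C\eta^2\sigma|\tilde M|$. Comparison with Step 1 gives

$$D_{j-1}=\tfrac1{50}PD_j+O(\lambda^j\sigma|D_j|)+R_j,\qquad|R_j|\le C\lambda^j\sigma\,(\hat\delta+\eta^2|\tilde M|),$$

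where $P$ is $P'$ or $P''$. Here $\hat\delta=0$ in the initial state, in which all $b$'s vanish, and $\hat\delta=\delta$ otherwise.

The map $P/50$ has norm $1$ and fixes $m$, and $\sum_j\lambda^j\sigma=O(s)$. Hence

$$|D_0-xm|\le O\big(|\bar M-xm|+s|\bar M|\big)+C(\hat\delta+\eta^2|\tilde M|). \tag{3.9}$$

The number $t$ of Lemma 3.2(b) for this copy of $U$ is $m\cdot D_0/4$.

Fix $\epsilon$ and then $s$ sufficiently small, and take $C_*$ large. If $M$ is strong with $x\ge C_*\delta$, then (3.9) gives $x/4\le t\le x$. If the state is initial and $M$ is weak with parameter $\beta/C_*$, then (3.9) gives $|t|\le\beta/C_1$. In both cases the input of $U$ has norm at most $C\max(1,t)/\eta$. So Lemma 3.2(b) proves (b) and (c) of Definition 2.3.

The bounds on depth and thresholds follow from $w+J+K\le C\log(1/\eta)$. $\square$

**Theorem 3.4.** *For every $L\ge1$ there is a gate with $T=2^{L+1}-1$ and $\eta\le\delta=c_1s/8$, whose depth is at most $CL^2$ and whose thresholds are at most $e^{CL^2}$. All its coefficients lie in a compact convex set $\mathcal A_0$ of positive definite matrices of trace $\tau$, which does not depend on $L$.*

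*Proof.* For $0\le j\le L$, put $\delta_j=C_*^{j-L}c_1s/8$ and $\beta_j=C_*^{-j}\delta_0/4$. Let $\eta=\beta_L^{C_0}$, so that $\log(1/\eta)\le CL$. Start from a single switch, which is a $(1,\delta_0,\beta_0,\eta)$-gate, and apply Lemma 3.3 $L$ times.

Up to conjugation, only finitely many leaf coefficients are used. Take for $\mathcal A_0$ the convex hull of their orthogonal conjugates. $\square$

## 4. An application to uniformly elliptic Bellman equations.

We recall four standard estimates. In the first three, $a(x)\in\mathcal A$ is measurable and $w\in W^{2,N}_{\rm loc}$. The constants depend only on $N$ and the ellipticity constants, and in (E4) on $r$.

**(E1)** If $w$ is bounded and $w-a:D^2w\le h$, then for $R\ge1$

$$w(0)\le CR\,\|h_+\|_{L^N(B_R)}+Ce^{-cR}\|w\|_\infty .$$

This is Alexandrov's estimate [6, Theorem 9.1], applied after subtracting a multiple of the supersolution $\exp(c\sqrt{1+|x|^2})$. Letting $R\to\infty$ gives the maximum principle for bounded functions.

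**(E2)** (Krylov–Safonov [6, Corollary 9.24].) For some $\alpha>0$,

$$\|w\|_{C^\alpha(B_1)}\le C\big(\|w\|_{L^\infty(B_2)}+\|a:D^2w\|_{L^N(B_2)}\big).$$

**(E3)** ([11], [3, Lemma 7.8].) There is $\epsilon_0>0$ such that, if $a:D^2w\le h$ in $B_2$, then the set of points in $B_1$ where $D^2w$ has an eigenvalue below $-t$ has measure at most

$$Ct^{-\epsilon_0}\big(\|w\|_{L^\infty(B_2)}+\|h\|_{L^N(B_2)}\big)^{\epsilon_0}.$$

**(E4)** (Evans–Krylov–Caffarelli theory [3, Chapters 6–9].) Equation (1.1) has a unique bounded solution $u^*\in W^{2,N}_{\rm loc}$. It is locally $C^{2,\alpha}$ if $g$ is locally Lipschitz in $x$, uniformly in $a$. For every $r<\infty$,

$$\|u^*\|_{W^{2,r}(B_1)}\le C\Big(\sup_{B_2}|u^*|+\sup_{B_2\times\mathcal A}|g|\Big).$$

The last bound is [3, Theorem 7.1] for the convex operator $\max_aa:D^2u$, whose value at $u^*$ differs from $u^*$ by at most $\sup|g|$.

**Theorem 4.1.** *Let $N\ge2$ and $u_0\in W^{2,N}_{\rm loc}$. Suppose that $u_1,u_2,\ldots\in W^{2,N}_{\rm loc}$ are bounded and satisfy (1.3) almost everywhere, with measurable $a_k$. Then*

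$$0\le u^*-u_k\le C\|g\|_\infty\,k^{-\kappa},\qquad k\ge1,$$

*where $C$ and $\kappa>0$ depend only on $N$ and the ellipticity constants.*

*Proof.* We may assume $\|g\|_\infty=1$. Then $|u^*|\le1$ and $|u_j|\le1$ for $j\ge1$. For $j\ge1$ put $r_j=-F(u_j)\ge0$ and $d_j=u_{j+1}-u_j$. Then

$$d_j-a_{j+1}:D^2d_j=r_j,\qquad 0\le(I-a_j:D^2)(u^*-u_j)\le C(1+|D^2u^*|). \tag{4.1}$$

By the maximum principle, $u_j\le u_{j+1}\le u^*$.

By translation it suffices to estimate the error at the origin. Let $R=1+\log k$. Since $\sum_jd_j\le2$, some $j\le k$ satisfies $\int_{B_{R+4}}d_j\le CR^N/k$. By (E2), the functions $d_j$ are uniformly Hölder continuous. Hence

$$\sup_{B_{R+3}}d_j\le t^2,\qquad t=Ck^{-\kappa_1},$$

for some $\kappa_1>0$. We may assume $t\le\frac12$.

By (4.1), $a_{j+1}:D^2d_j\le t^2$ in $B_{R+3}$. On the set $V=\{r_j>t\}\cap B_R$, the matrix $D^2d_j$ has an eigenvalue below $-ct$. So (E3) gives $|V|\le CR^Nt^{\epsilon_0}$.

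Let $a^*$ be a measurable maximizer for $u^*$ in (1.1). Then $(I-a^*:D^2)(u^*-u_j)\le r_j$. Define $a=a_j$ on $V$ and $a=a^*$ elsewhere. In $B_R$,

$$(I-a:D^2)(u^*-u_j)\le t+C(1+|D^2u^*|)\,1_V .$$

Now (E1), Hölder's inequality, and (E4) with $r=2N$ give

$$(u^*-u_k)(0)\le(u^*-u_j)(0)\le CR^2\big(t+t^{\epsilon_0/(2N)}\big)+Ce^{-cR}\le Ck^{-\kappa}.\qquad\square$$

For the lower bound we realize fields as Hessians. The next lemma is the usual construction for laminates (compare [12]), carried out for several fields at once. We regard periodic functions as functions on the torus $R^3/Z^3$.

**Lemma 4.2.** *Let $M^0,\dots,M^T$ be fields on a tree of depth $d$, all bounded by $\Lambda\ge1$, and let $0<\omega<1$. There are disjoint open sets $\Omega_e$ of the torus, one for each leaf, of total measure at least $1-\omega$, and smooth periodic functions $\zeta_k$, such that*

$$|\zeta_k|\le\omega,\qquad|D^2\zeta_k|\le3d\Lambda,\qquad D^2\zeta_k=M_e^k-M^k_{\rm root}\ \text{ on }\Omega_e .$$

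*Proof.* Assign the whole torus to the root, start with $\zeta_k=0$, and proceed down the tree. Consider an inner vertex with open set $\Omega$, data $\nu,\theta$, and numbers $\xi_k$ in (2.2). Note that $|\xi_k|\le2\Lambda$.

Choose $\chi\in C_c^\infty(\Omega)$, with $0\le\chi\le1$, equal to $1$ outside a subset of $\Omega$ of small measure. Choose a smooth periodic function $\psi$ of one variable, with $|\psi''|\le1$, such that $\psi''$ equals $1-\theta$ or $-\theta$ outside a set of small measure. Regarding $\Omega$, up to a null set, as an open subset of the unit cube, add

$$\xi_k\,\rho^2\chi(x)\,\psi(\nu\cdot x/\rho)$$

to $\zeta_k$. Its Hessian is $\xi_k\chi\psi''\,\nu\otimes\nu+O(\rho)$, with no error in the interior of $\{\chi=1\}$.

Assign to the children the interiors of the subsets of $\{\chi=1\}$ where $\psi''=1-\theta$ and $\psi''=-\theta$. Take $\rho$ and the exceptional sets small enough at each of the finitely many vertices. $\square$

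**Lemma 4.3.** *Let $N=3$ and $\mathcal A=\mathcal A_0$. For every $L\ge1$ there are numbers $1\le K_L\le e^{CL^2}$ and $R_L$, and a function $g_L$ with $|g_L|\le K_L$, which is Lipschitz, smooth and periodic in $x$, and strongly concave in $a$, with the following property.*

*Suppose that $|g|\le LK_L$, and that $g=g_L$ and $u_0=0$ for $x\in B_{R_L}$. Then every sequence as in Theorem 4.1 satisfies*

$$(u^*-u_k)(0)\ge c_1s/8,\qquad1\le k\le2^L.$$

*Proof. Step 1: the model iterates.* Take the gate of Theorem 3.4. Denote its root laws by $(\hat a_k,\hat b_k)$, and put $z_k=\hat a_k:m/2+\hat b_k$. Then

$$|z_k|\le\eta\le c_1s/8\quad(k<T),\qquad z_T\ge3c_1s/8. \tag{4.2}$$

The matrix $m/2-z_kI/\tau$ is an input in state $\pi_k$. For $k<T$ it is strong of size $\frac12$, so it leads to $\pi_{k+1}$.

Let $M^k$ be its equilibrium field. Passing from a vertex to a child increases $|M|+\max_e\gamma_e$ by at most a constant factor. So these fields are bounded by $e^{CL^2}$.

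Apply Lemma 4.2, and put $U_k=z_k+\zeta_k-\zeta_0$. Every $a\in\mathcal A_0$ has trace $\tau$, so

$$a:(m/2+D^2\zeta_0+D^2U_k)=a:M_e^k+z_k\quad\text{on }\Omega_e. \tag{4.3}$$

*Step 2: the data.* For a fixed leaf with coefficient $a_e$, put $g_e(a)=-\Gamma|a-a_e|$. For a switch with coefficients $p_e,q_e$, put

$$g_e(a)=-\Gamma\operatorname{dist}(a,[p_e,q_e])-\gamma_e\,\frac{(a-p_e):(q_e-p_e)}{|q_e-p_e|^2}.$$

These functions are concave. Choose $\chi_e\in C_c^\infty(\Omega_e)$, with $0\le\chi_e\le1$, such that the sets $\{\chi_e=1\}$ have total measure at least $1-2\omega$. Define

$$g^\omega(x,a)=\sum_e\chi_e(x)g_e(a)+a:\big(m/2+D^2\zeta_0(x)\big)-\omega|a|^2 .$$

Consider the maximization over $\mathcal A_0$ of

$$a:(M_e^k+E)+g_e(a)-\omega|a|^2,\qquad k<T,\quad|E|\le1. \tag{4.4}$$

Choose $\Gamma=e^{CL^2}$ larger than the Lipschitz constant of the sum of all terms other than the distance. The maximizer is then $a_e$ for a fixed leaf, and lies on $[p_e,q_e]$ for a switch.

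By the margins in (2.5), there is $\mu>0$, independent of $\omega$, with the following property. If $|E|\le\mu$ and $\omega\le\mu$, then the maximizer $a$ of (4.4) is such that $(a,g_e(a))$ is exactly the law of the leaf $e$ in state $\pi_{k+1}$.

Finally, $|g^\omega|\le K_L:=e^{CL^2}$, with $C$ independent of $\omega$.

*Step 3: the true iterates.* Let $\omega\to0$ and $R\to\infty$ along a sequence. For each term take any $g$ with $|g|\le LK_L$ and $g=g^\omega$ on $B_R$, and any Newton sequence with $u_0=0$ on $B_R$. We claim that

$$D^2(u_k-U_k)\to0\ \text{ locally in measure},\qquad0\le k\le T, \tag{4.5}$$

and that $u_k-U_k\to0$ locally uniformly for $1\le k\le T$.

Since $U_0$ is constant, (4.5) holds for $k=0$. Assume it for some $k<T$. By (4.3) and Step 2, outside a set whose measure tends to zero locally, each point lies in some $\{\chi_e=1\}$ and $(a_{k+1},g_e(a_{k+1}))$ is the law of $e$ in $\pi_{k+1}$. At such points (4.3) gives

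$$U_{k+1}-a_{k+1}:D^2U_{k+1}-g(x,a_{k+1})=\zeta_{k+1}-\zeta_0+\omega|a_{k+1}|^2=O(\omega).$$

Elsewhere the left side is bounded independently of $\omega$. Thus $w=u_{k+1}-U_{k+1}$ is uniformly bounded, and $w-a_{k+1}:D^2w\to0$ in $L^3_{\rm loc}$. By (E1), $w\to0$ locally uniformly. By (E3) applied to $\pm w$, (4.5) holds for $k+1$. This proves the claim.

Consequently there are $\omega$ and $R_L$ such that $|u_k(0)-z_k|\le c_1s/16$ for $1\le k\le T$ and for all admissible $g$ and $(u_k)$. Otherwise a sequence of exceptions would contradict the claim. Put $g_L=g^\omega$. Since $u^*\ge u_T$ and $2^L<T$, the assertion follows from (4.2). $\square$

**Theorem 4.4.** *Let $N\ge3$. There are a compact convex set $\mathcal A$ of positive definite matrices and a bounded, uniformly continuous function $g$, smooth in $x$ and strictly concave in $a$, such that the following statements hold.*

(a) *For every $u_0$ with locally Hölder continuous second derivatives, (1.3) determines a unique sequence of bounded $C^2$ functions $u_1,u_2,\dots$.*

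(b) *For $u_0=0$,*

$$\|u^*-u_k\|_\infty\ge k^{-C\log k},\qquad k\ge2. \tag{4.6}$$

(c) *For all $r<\infty$ and $\rho>0$ there is a starting point $u_0$ as in* (a), *with*

$$\sup_y\|u_0-u^*\|_{W^{2,r}(B_1(y))}<\rho,$$

*for which (4.6) holds for all sufficiently large $k$.*

*In particular, in* (b) *and* (c) *the convergence is not R-linear.*

*Proof.* Let first $N=3$ and $\mathcal A=\mathcal A_0$. Choose points $x^L$ tending to $+\infty$ along the first axis, far enough apart. Then there is a smooth, locally finite partition of unity $\{\psi_L(x_1)\}_{L\ge1}$ such that $\psi_L=1$ on $B_{R_L}(x^L)$ and each $\psi_L$ vanishes for large $x_1$. We take $\psi_1=1$ for all $x_1$ to the left of $x^1$. Put

$$g(x,a)=\sum_{L\ge1}\psi_L(x_1)\,\frac{g_L(x-x^L,a)}{LK_L}.$$

The $L$th term is uniformly continuous and is bounded by $\psi_L/L$. So $g$ is bounded and uniformly continuous, and it tends to zero as $x_1\to+\infty$.

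(a) Locally in $x$, the function $g$ is Lipschitz and is strongly concave in $a$. Hence the maximizer of $a:M+g(x,a)$ is unique and is locally Hölder continuous in $(x,M)$. If $D^2u_k$ is locally Hölder continuous, so is $a_{k+1}$.

Schauder theory on expanding balls gives a bounded solution $u_{k+1}$ with locally Hölder continuous second derivatives. It is unique by (E1).

(b) The iteration commutes with translations and with multiplication of $g$ and $u$ by a positive constant. Lemma 4.3 therefore gives

$$(u^*-u_k)(x^L)\ge\frac{c_1s}{8LK_L}\ge e^{-CL^2},\qquad1\le k\le2^L. \tag{4.7}$$

Take $L=\lceil\log_2k\rceil$.

(c) By (E1) and (E4), $\|u^*\|_{W^{2,r}(B_1(y))}\to0$ as $y_1\to+\infty$. Let $\chi$ be a smooth function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and put $u_0=\chi(x_1-j)u^*$. For large $j$, this function is within $\rho$ of $u^*$. It vanishes on $B_{R_L}(x^L)$ for all large $L$, and (4.7) holds for those $L$.

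For $N>3$, replace $a$ by the block matrix $a\oplus I$, and let $g$ and $u_0$ be independent of the added variables. By uniqueness, $u^*$ and the iterates are independent of them as well. $\square$

Let $N\le r<\infty$. The operator $F$ of Theorem 4.4 is Lipschitz from the uniformly local space $W^{2,r}$ to the uniformly local space $L^r$. By [4, Theorem 2.6], it has a slanting function at $u^*$. Part (c) shows that the method (1.3) nevertheless has no neighborhood of even linear convergence in that space.

Our results leave open whether the factor $\log k$ in (4.6) can be removed, whether convergence is always linear when $N=2$, and what the rate is when the derivatives of $g$ are bounded.
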